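\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bw}{\bm{\omega}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{Sharp Time Horizons for Gaussian Propagation of Attitude and Angular Momentum under Weak Random Torque}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint uncertainty in attitude and angular momentum is often propagated by giving phase space a Lie group structure and fitting a Gaussian in exponential coordinates.
This paper determines how long that can work for a non-spherical body under a nondegenerate white torque of size $\eps$, with viscous and applied torques of size $\eps^2$.
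For almost every initial state and \emph{every} Lie group structure on phase space, the best such Gaussian is accurate in total variation for $1\le t\ll\eps^{-2/5}$, while its worst error over any longer time scale tends to one.
The obstruction is topological: tumbling has two frequencies, and no group structure on phase space contains a two-dimensional torus.
A region of tumbling motions can, however, be embedded in $SO(3)\times SO(2)\times\R^2$.
A wrapped Gaussian in product-of-exponentials coordinates on this group is shown to have error $O(\eps\sqrt t)$, so that a mean and a covariance suffice for $1\le t\ll\eps^{-2}$.
For thermal noise and no applied torque this range is sharp, and an averaged diffusion completes an approximation that is uniform over all $t\ge1$.
\end{abstract}

\section{Introduction}

Much of state estimation in robotics and astronautics depends on choosing coordinates in which errors remain Gaussian.
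For kinematic problems, exponential coordinates on a Lie group are a well-established choice \cite{wang2008,barfoot2014}, and for group-affine systems they make the noise-free error equation exactly linear \cite{barrau2017}.

For a body with inertia, the state includes the angular momentum, and the group law becomes a design decision.
Jayaraman, Ye and Chirikjian \cite{source} proposed the cotangent bundle group $SO(3)^T\ltimes\R^3$, derived mean and covariance equations on it, and found a better fit to samples than with an extended Kalman filter.
They expected the Gaussian description to break down eventually, and they posed the problem of reaching larger covariances.
Their sequel \cite{ye2023} treats a class of unimodular groups, including the direct product, again for short times.
Other approaches enlarge the family of densities \cite{lee2008,iwasaki2026} or bound the error of a single tangent-space linearization \cite{seo2026}.
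These works leave three questions open.
When does the breakdown occur?
Can a better group law postpone it?
What is the distribution afterwards?

Orbital mechanics suggests part of the answer.
There it is well known that errors stay Gaussian for longer in orbital elements than in Cartesian coordinates, and that the fast angle should be wrapped \cite{junkins1996,horwood2014}.
The corresponding variables for a rigid body are due to Sadov \cite{sadov1970,fasso1996} and are used in deterministic long-term propagation \cite{cavallari2023}.
We borrow both ideas.
Stochastic averaging \cite{fw2012,li2008,barret2014} gives weak limits for the conserved quantities at times of order $\eps^{-2}$.
An estimator needs more, namely the joint density of the conserved quantities and the phases at all times.
Linearizing sample paths does not provide it, because noise acting on a sheared flow typically creates a positive Lyapunov exponent of order $\eps^{2/3}$ \cite{baxendale2002,lam2014,triad2026}.
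We therefore compare distributions directly.

\textit{Contributions}: We consider a non-spherical body with nondegenerate noise of size $\eps$ and other torques of size $\eps^2$.
For almost every initial state we prove three results in total variation.
First, a wrapped Gaussian on $SO(3)\times SO(2)\times\R^2$ has error $O(\eps\sqrt t)$ for all $t\ge1$ (Theorem~\ref{thm:gauss}).
Second, Gaussians in the exponential coordinates of a group structure on the whole phase space have horizon exactly $\eps^{-2/5}$, whatever the group law and however the mean and covariance are computed (Theorem~\ref{thm:barrier}).
Third, for thermal noise without applied torque, we describe the distribution uniformly on $1\le t<\infty$, including separatrix crossings (Theorem~\ref{thm:all}).

\section{Background}

For $v\in\R^3$, let $v^\wedge$ be the matrix with $v^\wedge w=v\times w$, and put $E_i\doteq e_i^\wedge$.
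The total variation distance between two distributions is $\tv(u,u')\doteq\sup_E|u(E)-u'(E)|\le1$.
It is also the largest difference between integrals of a continuous function with values in $[0,1]$.
We write $\Phi_*u$ for the image of $u$ under a map $\Phi$, and $s\ll t$ if $s/t\to0$ as $\eps\to0$.
The letters $K$ and $c$ denote positive constants that may change from line to line.
They may depend on the model, the initial state and the group law, but not on $\eps$ or on time.

Let $(G,\circ)$ be a connected Lie group.
The \emph{concentrated Gaussian} $\cN_G(\mu,\Sigma)$ is the distribution of $\exp(Y)\circ\mu$, where $Y\sim\cN(0,\Sigma)$ lies in the Lie algebra.
We allow every $\mu\in G$ and every $\Sigma\succeq0$.
Placing $\mu$ on the left gives the same family.
We use two classical facts.
\begin{itemize}
\item $G$ has a bi-invariant torsion-free connection whose geodesics are the curves $\exp(sX)\circ p$. Its curvature is parallel and equals $-\frac14[[X,Y],Z]$ at the identity \cite{kn1969}.
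\item $G$ is homotopy equivalent to a compact connected subgroup that contains a conjugate of every compact subgroup (the Cartan--Iwasawa--Malcev theorem \cite{hochschild1965}).
\end{itemize}

Let $\gamma$ be the density of $\cN(m,\Sigma)$ on $\R^6$.
Its derivative with respect to $\Sigma$ in a direction $X$ is $\partial_\Sigma\gamma[X]=\frac12\operatorname{tr}(X\partial_m^2\gamma)$.
Suppose that $\Lambda$ is diagonal and $\Lambda^{-1}\Sigma\Lambda^{-1}\succeq c\Id$.
Changing variables to reduce to $\Sigma=\Id$ gives
\begin{equation}\label{eq:der}
\big\|\partial_m^i\partial_\Sigma^k\gamma\,[v_1,\dots,v_i,X_1,\dots,X_k]\big\|_{L^1}
\le K\prod_l|\Lambda^{-1}v_l|\prod_l\|\Lambda^{-1}X_l\Lambda^{-1}\|.
\end{equation}
In particular, if $\Sigma'$ satisfies the same lower bound, then
\begin{equation}\label{eq:cov}
\tv\big(\cN(m,\Sigma),\cN(m',\Sigma')\big)\le K|\Lambda^{-1}(m-m')|+K\|\Lambda^{-1}(\Sigma-\Sigma')\Lambda^{-1}\|.
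\end{equation}
The following lemma gives the cost of moving a Gaussian from one chart to another.

\begin{lemma}\label{lem:chart}
Let $\Phi_1,\Phi_2$ be measurable maps from $\R^6$ to a manifold.
Suppose that $\Phi_1(y)=\Phi_2(\Psi(y))$ for $|y|\le c_0$, where $\Psi(0)=0$, $D\Psi(0)=\Id$ and $\|D^2\Psi\|\le K_0$.
Then, with $K$ depending only on $c_0$ and $K_0$,
\[
\tv\big(\Phi_{1*}\cN(0,\Sigma),\Phi_{2*}\cN(0,\Sigma)\big)\le K\eta,\qquad \eta\doteq\|\Sigma\|\,\|\Sigma^{-1}\|^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $\psi(w)=\Sigma^{-1/2}\Psi(\Sigma^{1/2}w)$ and note that $\eta\ge\|\Sigma\|^{1/2}$.
For small $c$, on the ball $|w|\le c/\eta$ we have $\|D\psi-\Id\|\le K_0\eta|w|\le\frac12$.
So $\psi$ is injective there, and $|\psi(w)-w|\le\frac12K_0\eta|w|^2\le\frac14|w|$.
For the standard normal density $\gamma$ it follows that
\[
|\gamma(\psi(w))\det D\psi(w)-\gamma(w)|\le K\eta(1+|w|^3)e^{-|w|^2/4}.
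\]
Integrate this over the ball and change variables.
The complement of the ball has probability at most $K\eta$.
\end{proof}

\section{Problem Formulation}

The state of the body is $h=(R,\bl)$ in the manifold $M\doteq SO(3)\times\R^3$, where $\bl$ is the body-frame angular momentum.
The inertia tensor $I\succ0$ is not a multiple of the identity, and $\bw=I^{-1}\bl$.
We study the model of \cite{source} with weak forcing:
\begin{equation}\label{eq:sde}
dR=R\bw^\wedge dt,\qquad d\bl=\bl\times\bw\,dt+\eps^2\big(N(t)-C\bw\big)dt+\eps B\,dW,\qquad 0<\eps\le1.
\end{equation}
Here $W$ is a three-dimensional Wiener process, $B$ is invertible, $C\succeq0$, and $N$ is deterministic, measurable and bounded.
The case $N=0$, $C=0$ is included.
We denote the distribution of $h_t$ by $u_t$.
The generator is
\begin{equation}\label{eq:gen}
\mathcal L=Z+\eps^2\Big(V_0+\tfrac12\sum_{i=1}^3V_i^2\Big),\qquad V_0=(N-C\bw)\cdot\nabla_{\bl},\quad V_i=(Be_i)\cdot\nabla_{\bl},
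\end{equation}
where $Z$ generates the torque-free flow $\phi_t$.
This flow conserves the spatial momentum $L=R\bl$ and the energy $H=\frac12\bl\cdot\bw$.

Choose a right-handed principal frame with $I^{-1}=\operatorname{diag}(j_1,j_2,j_3)$ and either $j_1\ge j_2>j_3$ or $j_1\le j_2<j_3$.
With $\alpha\doteq2H/|\bl|^2$, the associated \emph{tumbling region} is
\[
U\doteq\{(R,\bl):\ \ell_3>0,\ \alpha\text{ lies strictly between }j_3\text{ and }j_2\}.
\]
Different choices of frame give four regions for a triaxial body and two for an axisymmetric one.
Together they cover $M$ up to a null set.
On $U$ we have $\bw\times\bl\ne0$, since $\alpha$ is not an eigenvalue of $I^{-1}$.

\subsection*{The group $SO(3)\times SO(2)\times\R^2$}

The next lemma is a form of the classical action-angle description \cite{sadov1970,fasso1996}, with the two frequencies used as coordinates.
We include a proof because the precise form matters later.

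\begin{lemma}\label{lem:coord}
There is a diffeomorphism $(R,\bl)\mapsto(Q,\theta_2,\nu)$ from $U$ onto $SO(3)\times(\R/2\pi\mathbb Z)\times\Omega$, with $\Omega\subset\{\nu\in\R^2:\nu_2>0\}$ open, such that $R^TQ$, $\theta_2$ and $\nu$ depend only on $\bl$, and $Qe_3=L/|L|$.
The torque-free motion is
\[
\dot Q=\nu_1QE_3,\qquad\dot\theta_2=\nu_2,\qquad\dot\nu=0.
\]
\end{lemma}
\begin{proof}
The unit vector $n=\bl/|\bl|$ circles $e_3$ along a level curve of $\alpha$.
Its period is $T(\alpha)/|\bl|$, where \cite[\S37]{landau}
\[
T=\frac{4}{\sqrt{(j_2-j_3)(j_1-\alpha)}}\int_0^{\pi/2}\frac{ds}{\sqrt{1-k^2\sin^2s}},\qquad k^2=\frac{(j_1-j_2)(\alpha-j_3)}{(j_2-j_3)(j_1-\alpha)}.
\]
Put $\nu_2=2\pi|\bl|/T$.
Let $\theta_2$ be $\nu_2$ times the time elapsed since the orbit crossed the transversal half-plane $\ell_2=0$, $\ell_1>0$.

Let $R_n$ be the shortest rotation taking $e_3$ to $n$, and let $\varphi$ be the azimuth of $n$.
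Since $RR_ne_3=L/|L|$ is constant, the frame $RR_n$ turns about its own third axis.
Its rate is $p=|\bl|\alpha-(1-n_3)\dot\varphi$.
Over one period it turns through
\[
\Delta(\alpha)=\alpha T-\oint(1-n_3)\,d\varphi,
\]
which is Montgomery's formula \cite{montgomery1991}.
Put $\nu_1=|\bl|\Delta/T$.
The integral $\chi(\bl)$ of $p-\nu_1$ along the orbit, starting from the half-plane, is then single-valued and smooth.
The rotation $Q=RR_n\exp(-\chi E_3)$ satisfies $\dot Q=\nu_1QE_3$.

It remains to show that $(|\bl|,\alpha)\mapsto\nu$ is a diffeomorphism onto its image.
As $\nu_1/\nu_2=\Delta/2\pi$, it suffices to show that $\Delta'$ never vanishes.
The loop integral above is the signed area enclosed by the orbit, which runs counterclockwise exactly when $\alpha$ increases away from $e_3$.
For $|\bl|=1$ we have $|\dot n|=\frac12|\nabla_{S^2}\alpha|$, so by the coarea formula this area has derivative $T/2$.
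Hence
\[
\Delta'=\tfrac12T+\alpha T'=\sqrt\alpha\,(\sqrt\alpha\,T)'.
\]
As $\alpha$ moves from $j_3$ to $j_2$, the number $k^2$ does not decrease, and $\alpha/|j_1-\alpha|$ increases with nonzero derivative.
Thus $(\sqrt\alpha\,T)'\ne0$.
\end{proof}

For an axisymmetric body the construction is elementary: $Q=RR_n$, $\nu_1=j_1|\bl|-(j_1-j_3)\ell_3$ and $\nu_2=|j_1-j_3|\ell_3$.

Fix an initial state $h_0\in U$ with frame $Q_0$.
We assume throughout that its frequencies satisfy
\begin{equation}\label{eq:nonres}
2\nu_1/\nu_2\notin\mathbb Z.
\end{equation}
By Lemma~\ref{lem:coord}, $\nu_1/\nu_2$ is in fact irrational for almost every $h_0$.
Introduce product-of-exponentials coordinates
\[
Q=Q_0\exp(x_1E_1+x_2E_2)\exp(\theta_1E_3),\qquad a\doteq(x,\nu)\in\R^4,\qquad z\doteq(a,\theta)\in\R^6.
\]
Let $\Phi(z)\in U$ be the corresponding state, with the convention $\Phi(z)=h_0$ if $\nu\notin\Omega$, and write $h_0=\Phi(z_0)$ with $z_0=(a_0,\theta_0)$ and $x=0$.
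On $\{|x|<\pi,\ \nu\in\Omega\}$ the map $\Phi$ is a chart, up to $2\pi$-periodicity in $\theta$.
The coordinates $a$ are equivalent to $(L,H)$, and their level sets are invariant two-dimensional tori.
The free motion is linear:
\[
\dot z=Az,\qquad A\doteq\begin{pmatrix}0&0\\ \Pi&0\end{pmatrix},\qquad \Pi a\doteq\nu,\qquad A^2=0.
\]
The noise enters through $\sigma_i\doteq V_iz$ and $D(z)\doteq\sum_{i=1}^3\sigma_i\sigma_i^T$.
Let $\bar D(a)$ be the average of $D$ over $\theta$, and let $\bar D_{aa}$ be its upper left $4\times4$ block.

\begin{lemma}\label{lem:noise}
$D$ is a trigonometric polynomial of degree at most two in $\theta_1$, and $\bar D_{aa}\succ0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:coord}, the quantities $V_i\nu$, $V_i\theta_2$ and $\xi_i^\wedge\doteq Q^TV_iQ$ depend only on $(\theta_2,\nu)$.
Differentiating the product of exponentials shows that $(V_ix,V_i\theta_1)$ is $\exp(\theta_1E_3)\xi_i$ multiplied by a matrix depending only on $x$.
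So $\sigma_i$ has degree at most one in $\theta_1$.

If $\bar D_{aa}$ were singular, some nonzero combination $b\cdot dL+b_0\,dH$ would annihilate $V_1,V_2,V_3$ on a whole torus.
Since $B$ is invertible, this means that $b+b_0R\bw=0$ there.
Then $b_0\neq0$ and $R\bw$ is constant on the torus.
The torus is invariant under spatial rotations about $L$, so $R\bw$ is parallel to $L$.
This contradicts $\bw\times\bl\ne0$.
\end{proof}

\section{Approximate Solutions and Their Time Horizons}

We first construct a Gaussian that is accurate for long times.
We then use it to test concentrated Gaussians on phase space, and finally we continue it to arbitrarily late times.

\subsection{The Wrapped Gaussian}

\begin{theorem}\label{thm:gauss}
Consider \eqref{eq:sde} with $h_0\in U$ satisfying \eqref{eq:nonres} and with $u_0=\Phi_*\cN(z_0,\Sigma_0)$, where $\Sigma_0=0$ is allowed.
Let $m(0)=z_0$, $\Sigma(0)=\Sigma_0$ and
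\begin{equation}\label{eq:prop}
\dot m=Am,\qquad\dot\Sigma=A\Sigma+\Sigma A^T+\eps^2D(m).
\end{equation}
Then, for all $t\ge1$ and with $K$ independent of $\Sigma_0$,
\begin{equation}\label{eq:main}
\boxed{\ \tv\big(u_t,\Phi_*\cN(m(t),\Sigma(t))\big)\le K\big(\eps\sqrt t+\|\Sigma_0\|^{1/2}\big).\ }
\end{equation}
\end{theorem}

For $\Sigma_0=0$, the spread of this Gaussian is of order $\eps t^{1/2}$ across the torus and $\eps t^{3/2}$ along it.
The second quantity need not be small.

The proof inserts a Gaussian into the backward Kolmogorov equation, as in the parametrix method for degenerate diffusions \cite{delarue2010}.
In any chart, the linearized mean and the linearized covariance (divided by $\eps^2$) after time $r$ are
\begin{equation}\label{eq:lin}
m_r(y)=\phi_r(y),\qquad S_r(y)=\int_0^r\sum_{i=1}^3\big[(V_i\phi_s)(V_i\phi_s)^T\big](\phi_{r-s}(y))\,ds.
\end{equation}
The matrix $S_r(y)$ transforms as a tensor at $\phi_r(y)$, and
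\begin{equation}\label{eq:transport}
(\partial_r-Z)m_r=0,\qquad(\partial_r-Z)S_r=\sum_{i=1}^3(V_im_r)(V_im_r)^T.
\end{equation}
We will also need a second solution of \eqref{eq:transport}, so the next lemma allows any solution.

\begin{lemma}\label{lem:compare}
Let $y_s$ be the process in a chart, and let $\zeta$ be its exit time from a closed set $\mathcal D$.
Let $0<r_1<r_2\le t$, and let $m_r,S_r$ be a smooth solution of \eqref{eq:transport} on $[r_1,r_2]\times\mathcal D$.
Suppose there are diagonal matrices $\Lambda_r$ and numbers $\lambda(r)\ge1$ such that, with $\tilde S_r\doteq\Lambda_r^{-1}S_r\Lambda_r^{-1}$ and $0\le i\le3$,
\[
\tilde S_r\succeq c\Id,\qquad|\Lambda_r^{-1}V_im_r|+|\Lambda_r^{-1}V_i^2m_r|\le Kr^{-1/2},\qquad\|V_i\tilde S_r\|\le K,\qquad\|V_i^2\tilde S_r\|\le K\lambda(r).
\]
For measurable $g:\R^6\to[0,1]$, put $v_r(y)=\int g\,d\cN(m_r(y),\eps^2S_r(y))$ and $F(r)=\mathbb E[v_r(y_{t-r});\,\zeta>t-r]$.
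Then
\[
|F(r_2)-F(r_1)|\le\mathbb P(\zeta\le t)+K\int_{r_1}^{r_2}\big(\eps r^{-1/2}+\eps^2\lambda(r)\big)dr.
\]
\end{lemma}
\begin{proof}
Let $\gamma$ be the density of $\cN(m_r(y),\eps^2S_r(y))$.
By \eqref{eq:transport}, we have $(\partial_r-Z)\gamma=\frac{\eps^2}{2}\sum_{i\geq1}\partial_m^2\gamma[V_im,V_im]$.
This cancels one term of $\frac{\eps^2}2\sum_{i\ge1} V_i^2\gamma$ and leaves
\begin{align*}
\eps^{-2}(\mathcal L-\partial_r)\gamma={}&\partial_m\gamma\Big[V_0m+\tfrac12\sum_{i\ge1}V_i^2m\Big]+\eps^2\partial_\Sigma\gamma\Big[V_0S+\tfrac12\sum_{i\ge1}V_i^2S\Big]\\
&+\sum_{i\ge1}\Big(\eps^2\partial_m\partial_\Sigma\gamma[V_im,V_iS]+\tfrac{\eps^4}2\partial_\Sigma^2\gamma[V_iS,V_iS]\Big).
\end{align*}
By \eqref{eq:der} with $\Lambda=\eps\Lambda_r$, the right side has $L^1$ norm at most $K(\eps^{-1}r^{-1/2}+\lambda(r))$.
Thus $|(\mathcal L-\partial_r)v_r|\le K(\eps r^{-1/2}+\eps^2\lambda(r))$ on $\mathcal D$.
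Apply It\^o's formula to $v_{t-s}(y_s)$ for $t-r_2\le s\le t-r_1$, stopped at $\zeta$.
The martingale part is bounded, and the stopped paths contribute at most $\mathbb P(\zeta\le t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We may assume that $\eps\sqrt t$, and hence $\eps$, is small.
Let $\mathcal B$ be a closed ball about $a_0$, inside the chart, on which \eqref{eq:nonres} holds, and put $\mathcal D=\mathcal B\times\R^2$.
Until Step 5 we take $\Sigma_0=0$.

\emph{Step 1: a fixed short time.}
For $(R_*,\bl_*)$ in the compact set $\Phi(\mathcal D)$, use the chart $y=(q,\bl)\mapsto(R_*\exp q^\wedge,\bl)$.
In it $\dot q=J(q)^{-1}I^{-1}\bl$, where $J$ is the right Jacobian of $SO(3)$.
Choose $\tau\in(0,1)$ so small that $\tau$ times the drift, with or without the $\eps^2$ term, is less than $\frac12$ on the ball of radius two about $(0,\bl_*)$.
A process started at the center then leaves the unit ball before time $\tau$ with probability at most $K\eps^2$.

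On the unit ball take \eqref{eq:lin} and $\Lambda_r=\operatorname{diag}(r^{3/2}\Id_3,r^{1/2}\Id_3)$.
The $q$-component of $\phi_s(y)$ has the form $q+s\psi_s(y)$, with $\psi$ smooth in $(s,y)$ and $\psi_0=J^{-1}I^{-1}\bl$.
The fields $V_i$ differentiate only in $\bl$, so the required bounds on $m_r$ hold.
Rescaling $s$ by $r$ in \eqref{eq:lin} shows that $\tilde S_r$ is smooth in $(r,y)$ up to $r=0$, with
\[
\tilde S_0=\int_0^1\begin{pmatrix}sJ^{-1}I^{-1}\\ \Id\end{pmatrix}BB^T\begin{pmatrix}sJ^{-1}I^{-1}\\ \Id\end{pmatrix}^{T}ds\succ0.
\]
After decreasing $\tau$, Lemma~\ref{lem:compare} applies with $\lambda=1$ and $t=r_2=\tau$.
Letting $r_1\to0$ for continuous $g$ shows that the state at time $\tau$ is within $K\eps$ of its linearized Gaussian.
By Lemma~\ref{lem:chart}, moving this Gaussian to the coordinates $z$ costs another $K\eps$.
From now on $S_r$ is expressed in those coordinates.
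We have shown, uniformly in $z\in\mathcal D$, that
\begin{equation}\label{eq:short}
S_\tau(z)\succeq c\Id,\qquad
\tv\Big(\mathbb P\big(h_t\in\cdot\mid h_{t-\tau}=\Phi(z)\big),\ \Phi_*\cN(e^{\tau A}z,\eps^2S_\tau(z))\Big)\le K\eps.
\end{equation}

\emph{Step 2: splitting the covariance.}
In the coordinates $z$, we have $Z=\nu\cdot\partial_\theta$, $m_r=e^{rA}z$ and
\[
S_r(z)=\int_0^re^{(r-s)A}D(e^{sA}z)e^{(r-s)A^T}ds.
\]
By Lemma~\ref{lem:noise}, $D-\bar D$ contains only Fourier modes $k\in\mathbb Z^2\setminus\{0\}$ with $|k_1|\le2$.
For these modes \eqref{eq:nonres} gives $|k\cdot\nu|\ge c$ on $\mathcal B$.
Hence $Z$ can be inverted on such functions without loss of smoothness.
The operator $\mathcal AX\doteq AX+XA^T$ satisfies $\mathcal A^3=0$, so
\[
\Gamma\doteq\sum_{l=0}^2\mathcal A^lZ^{-l-1}(D-\bar D)
\]
is smooth, symmetric, periodic in $\theta$, and solves $Z\Gamma-\mathcal A\Gamma=D-\bar D$.
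Integrating the $s$-derivative of $e^{(r-s)A}\Gamma(e^{sA}z)e^{(r-s)A^T}$ gives
\begin{equation}\label{eq:split}
S_r(z)=S_r^\flat(z)+\Gamma(e^{rA}z),\qquad
S_r^\flat(z)\doteq\int_0^re^{sA}\bar D(a)e^{sA^T}ds-e^{rA}\Gamma(z)e^{rA^T}.
\end{equation}
The term $\Gamma(e^{rA}z)$ is annihilated by $\partial_r-Z$.
Therefore $S_r^\flat$ also solves \eqref{eq:transport}.

\emph{Step 3: bounds for $r\ge\tau$.}
Now put $\Lambda_r=\operatorname{diag}(r^{1/2}\Id_4,r^{3/2}\Id_2)$.
For $0\le s\le r$ we have $\|\Lambda_r^{-1}e^{sA}\|\le Kr^{-1/2}$ and $\|e^{sA}\|\le Kr$.
The coefficients of the $V_i$ and their derivatives are bounded on $\mathcal D$, so the bounds on $m_r$ in Lemma~\ref{lem:compare} hold.
Also, $\tilde S_r^\flat$ and its first two $z$-derivatives are bounded, and
\begin{equation}\label{eq:osc}
\|\partial_z^l(\tilde S_r-\tilde S_r^\flat)\|\le Kr^{l-1},\qquad l=0,1,2.
\end{equation}
Both $\tilde S_r$ and $\tilde S_r^\flat$ differ by $O(1/r)$ from
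\begin{equation}\label{eq:limit}
\tilde S_\infty=\begin{pmatrix}\bar D_{aa}&\frac12\bar D_{aa}\Pi^T\\[2pt] \frac12\Pi\bar D_{aa}&\frac13\Pi\bar D_{aa}\Pi^T\end{pmatrix}.
\end{equation}
This matrix is positive definite by Lemma~\ref{lem:noise}, its Schur complement being $\frac1{12}\Pi\bar D_{aa}\Pi^T$.
For bounded $r$ we use $S_r(z)\succeq S_\tau(e^{(r-\tau)A}z)\succeq c\Id$.
Thus Lemma~\ref{lem:compare} applies to $S_r$ for all $r\ge\tau$ with $\lambda(r)=1+r$, and to $S_r^\flat$ for all large $r$ with $\lambda=1$.

\emph{Step 4: switching between the two covariances.}
On $\mathcal D$ the process $a_s$ has drift $O(\eps^2)$ and noise coefficient $O(\eps)$.
Doob's inequality gives $\mathbb P(\zeta\le t)\le K\eps^2t$.
For continuous $g:M\to[0,1]$, let $F$ and $F^\flat$ be the functions of Lemma~\ref{lem:compare} for the test function $g(\Phi(\cdot))$ and the covariances $S$ and $S^\flat$.
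Since $\Sigma(t)=\eps^2S_t(z_0)$, the number $F(t)$ is the integral of $g$ against the distribution proposed in \eqref{eq:main}.

Put $r_*=\min(t,\eps^{-2/3})$, so that $\eps^2r_*^2\le\eps\sqrt{r_*}$.
By \eqref{eq:short} and Lemma~\ref{lem:compare},
\[
|\mathbb Eg(h_t)-F(\tau)|\le K(\eps+\eps^2t),\qquad
|F(\tau)-F(r_*)|\le K(\eps^2t+\eps\sqrt{r_*}+\eps^2r_*^2).
\]
Both bounds are at most $K\eps\sqrt t$, which settles the case $t=r_*$.
If $t>r_*$, then $1/r_*=\eps\sqrt{r_*}\le\eps\sqrt t$.
By \eqref{eq:cov}, \eqref{eq:osc} and Lemma~\ref{lem:compare},
\[
|F(r_*)-F^\flat(r_*)|+|F^\flat(t)-F(t)|\le K/r_*,\qquad
|F^\flat(r_*)-F^\flat(t)|\le K(\eps\sqrt t+\eps^2t).
\]
Adding these estimates proves \eqref{eq:main} for $\Sigma_0=0$.

\emph{Step 5: initial uncertainty.}
The estimate just proved is uniform over starting points with $|z-z_0|\le c$.
By Step 3, $\|\tilde S_t(z)-\tilde S_t(z_0)\|\le K|z-z_0|$.
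So the distribution started from $\Phi(z)$ is within $K(\eps\sqrt t+|z-z_0|)$ of $\Phi_*\cN(e^{tA}z,\eps^2S_t(z_0))$.
This bound is trivial for $|z-z_0|>c$.
Average it over $z\sim\cN(z_0,\Sigma_0)$ and use $\Sigma(t)=e^{tA}\Sigma_0e^{tA^T}+\eps^2S_t(z_0)$.
\end{proof}

\subsection{Concentrated Gaussians on Phase Space}

From now on the process starts at the point $h_0$.
Let $G=(M,\circ)$ be any Lie group structure on the smooth manifold $M$.
It may depend on the model and on $h_0$, though not on $\eps$, and it need not respect any symmetry of the problem.
The quantity
\[
\operatorname{err}_G(t)\doteq\inf_{\mu,\Sigma}\tv\big(u_t,\cN_G(\mu,\Sigma)\big)
\]
bounds from below the error of every method that returns a concentrated Gaussian on $G$.

\begin{theorem}\label{thm:barrier}
Consider \eqref{eq:sde} started at $h_0\in U$ satisfying \eqref{eq:nonres}, and let $G$ be any Lie group structure on $M$.
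\begin{enumerate}
\item[(a)] For all $t\ge1$, $\operatorname{err}_G(t)\le K\eps t^{5/2}$.
\item[(b)] If $\nu_1/\nu_2$ is irrational, then
\[
\boxed{\ \lim_{\eps\to0}\ \sup_{1\le t\le t_\eps}\operatorname{err}_G(t)=
\begin{cases}0,&1\le t_\eps\ll\eps^{-2/5},\\ 1,&t_\eps\gg\eps^{-2/5}.\end{cases}\ }
\]
\item[(c)] If $G$ is $SO(3)^T\ltimes\R^3$ or the direct product $SO(3)\times\R^3$, then $\operatorname{err}_G(t_\eps)\to1$ whenever $\eps^{-2/5}\ll t_\eps\ll\eps^{-2/3}$.
\end{enumerate}
\end{theorem}

The true distribution is a thin sheet along the torus $\cT\doteq\{a=a_0\}$.
If the torus is curved in exponential coordinates, the sheet departs from its tangent plane by about $(\eps t^{3/2})^2$.
This exceeds its thickness $\eps t^{1/2}$ once $t\gg\eps^{-2/5}$.

To make this precise, call $\cT$ \emph{bent} at $p\in\cT$ if, for some $X$, the function $s\mapsto a(\exp(sX)\circ p)$ has zero first derivative and nonzero second derivative at $s=0$.
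Equivalently, the second fundamental form of $\cT$ for the bi-invariant connection is nonzero at $p$.
The set of bent points is open in $\cT$.

\begin{lemma}\label{lem:top}
For every Lie group structure on $M$, the torus $\cT$ is bent somewhere.
\end{lemma}
\begin{proof}
A maximal compact subgroup of $G$ is a closed manifold homotopy equivalent to $SO(3)$.
It therefore has dimension three and finite fundamental group, so its Lie algebra is $\mathfrak{so}(3)$.
Hence $G$ has no compact abelian subgroup of dimension two or more.

Suppose that $\cT$ is nowhere bent.
Then the connection restricts to $\cT$, and since $\cT$ is closed, every geodesic tangent to it remains in it for all time.
Translate $\cT$ so that it contains the identity, and let $\mathfrak m$ be its tangent plane there.
Then $\exp\mathfrak m\subset\cT$.
If $\mathfrak m$ were abelian, the closure of $\exp\mathfrak m$ would be a subgroup of the excluded kind.
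So $[X,Y]\ne0$ for every basis $X,Y$ of $\mathfrak m$.

Let $0\ne X\in\mathfrak m$.
Since $\exp(\R X)$ is relatively compact, $e^{s\,ad(X)}$ is bounded for $s\in\R$.
Thus $ad(X)$ is diagonalizable over $\mathbb C$ with imaginary eigenvalues.
It follows that $ad(X)^2$ is diagonalizable with eigenvalues $\le0$ and has the same kernel as $ad(X)$.
It preserves $\mathfrak m$, because the curvature tensor restricts to $\cT$, and it does not vanish on $\mathfrak m$.
The Ricci tensor of $\cT$ therefore satisfies
\[
\operatorname{Ric}(X,X)=-\tfrac14\operatorname{tr}\big(ad(X)^2|_{\mathfrak m}\big)>0.
\]
Its symmetric part is parallel, so it is a Riemannian metric on $\cT$, and the restricted connection is the Levi-Civita connection of this metric.
The metric equals its own Ricci tensor and so has Gaussian curvature one.
On a torus this contradicts the Gauss--Bonnet theorem.
\end{proof}

\begin{lemma}\label{lem:fail}
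Suppose that, along a sequence $\eps\to0$, we have $\eps^{-2/5}\ll t\ll\eps^{-2/3}$ and $p_\eps\doteq\phi_t(h_0)$ converges to a bent point $p$.
Then $\operatorname{err}_G(t)\to1$.
\end{lemma}
\begin{proof}
Put $\rho=\eps t^{3/2}$, so that $\rho\to0$ and $\eps\sqrt t\ll\rho^2$.
Using a branch of $\theta$ near $p$, define
\[
\Xi_a(h)=\frac{a(h)-a_0}{\rho^2},\qquad\Xi_\theta(h)=\frac{\theta(h)-\theta(p_\eps)}{\rho}.
\]
By Theorem~\ref{thm:gauss} and \eqref{eq:limit}, under $u_t$ the state is within $O(\rho)$ of $p_\eps$ in probability, $\Xi_a\to0$ in probability, and $\Xi_\theta$ converges in total variation to a nondegenerate Gaussian on $\R^2$.

Suppose that $\tv(u_t,\cN_G(\mu,\Sigma))\le1-2\kappa$ along a subsequence, where $\kappa>0$ is fixed and $\mu,\Sigma$ depend on $\eps$.
Then
\begin{equation}\label{eq:overlap}
u_t(E)\ge1-\kappa\quad\Longrightarrow\quad\cN_G(\mu,\Sigma)(E)\ge\kappa.
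\end{equation}
Write $Y=\Sigma^{1/2}w$ with $w$ standard normal in $\R^6$.

\emph{The competing Gaussian has scale $\rho$.}
Use a right-invariant Riemannian distance, and choose $c_0$ such that $\exp X$ is at distance at least $|X|/2$ from the identity when $|X|\le c_0$.
By \eqref{eq:overlap}, a ball $E$ of radius $K\rho$ about $p_\eps$ contains $\exp(Y)\circ\mu$ with probability at least $\kappa$.
Write $Y=|w|v$, where $v=\Sigma^{1/2}w/|w|$ is independent of $|w|$.
For fixed $v\neq0$, the set $\{s:\exp(sv)\circ\mu\in E\}$ meets each interval of length $c_0/|v|$ in a set of diameter at most $K\rho/|v|$.
The density of $|w|$ is bounded and unimodal.
Summing over such intervals, the probability of $E$ given $v$ is at most $K\rho(1+1/|v|)$.
Choose $c>0$, depending only on $\kappa$, with $\mathbb P(|v|<c\|\Sigma\|^{1/2})\le\kappa/2$.
Then $\kappa/2\le K\rho(1+\|\Sigma\|^{-1/2})$, and so $\|\Sigma\|^{1/2}\le K\rho$.
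It follows that $\mu$ is within $K\rho$ of $p_\eps$.
Pass to a subsequence along which $\Sigma^{1/2}/\rho$ converges to a matrix $X_0$.

\emph{The matrix $X_0$ has rank at most one.}
Let $a'_\mu$ and $a''_\mu$ be the first two derivatives of $Y\mapsto a(\exp(Y)\circ\mu)$ at zero.
By Taylor's formula, $\Xi_a(\exp(Y)\circ\mu)-P_\eps(w)\to0$ in probability, where
\[
P_\eps(w)=\rho^{-2}\Big(a(\mu)-a_0+a'_\mu\Sigma^{1/2}w+\tfrac12a''_\mu[\Sigma^{1/2}w,\Sigma^{1/2}w]\Big).
\]
By \eqref{eq:overlap}, there are $\delta_\eps\to0$ with $\mathbb P(|P_\eps(w)|\le\delta_\eps)\ge\kappa/2$.
This forces the coefficients of $P_\eps$ to tend to zero.
Otherwise, after dividing $P_\eps$ by its norm, a subsequence would converge to a nonzero polynomial that vanishes on a set of positive measure.
The linear and quadratic coefficients now give
\[
a'_pX_0=0,\qquad a''_p[X_0w,X_0w]=0\quad\text{for all }w.
\]
The kernel of $a'_p$ is two-dimensional, and $a''_p$ does not vanish on it because $p$ is bent.
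Hence $X_0$ has rank at most one.

Consequently, under $\cN_G(\mu,\Sigma)$ the vector $\Xi_\theta$ lies in a strip of width $o(1)$ with probability tending to one.
Under $u_t$ the probability of such a strip tends to zero.
Its complement contradicts \eqref{eq:overlap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
(a) By Step 3 above, $\|\Sigma(t)\|\le K\eps^2t^3$ and $\|\Sigma(t)^{-1}\|\le K/(\eps^2t)$.
Take $\mu=\phi_t(h_0)$ and transform $\Sigma(t)$ linearly to exponential coordinates at $\mu$.
As $\mu$ stays in the compact set $\cT$, Lemma~\ref{lem:chart} applies with uniform constants and gives an error $K\eps t^{5/2}$.
Add the error from Theorem~\ref{thm:gauss}.

(b) The first case follows from (a).
For the second, Lemma~\ref{lem:top} provides a closed disc in $\cT$ consisting of bent points.
An irrational linear flow visits this disc in every time interval of some fixed length.
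Choose a visit time $t\le t_\eps$ within that length of $\min(t_\eps,\eps^{-1/2})$.
Every sequence $\eps\to0$ then has a subsequence to which Lemma~\ref{lem:fail} applies.

(c) It suffices to show that every point $(R,\bl)\in\cT$ is bent.
Put $v=\bw\times\bl\ne0$.
In \cite{source} the state is represented by $\left(\begin{smallmatrix}R^T&\bl\\0&1\end{smallmatrix}\right)$.
For this group and for the direct product, respectively, the geodesics tangent to the free motion are
\[
\big(Re^{s\bw^\wedge},\,e^{-s\bw^\wedge}\bl\big)\qquad\text{and}\qquad\big(Re^{s\bw^\wedge},\,\bl-sv\big).
\]
Along either one, $d^2H/ds^2=v^TI^{-1}v>0$ at $s=0$.
Since $H$ is a smooth function of $a$ and $da/ds=0$ there, we get $d^2a/ds^2\ne0$.
\end{proof}

\subsection{The Averaged Solution}

At times of order $\eps^{-2}$ the noise can carry the body out of $U$.
We treat this stage under the \emph{thermal} assumption
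\begin{equation}\label{eq:thermal}
N=0,\qquad C=\tfrac\beta2BB^T\quad\text{for some }\beta>0,
\end{equation}
which includes isotropic noise with isotropic damping.
The Gibbs distribution $u_\infty\propto e^{-\beta H}dR\,d\bl$ is then invariant.
In $L^2(u_\infty)$ the operator $Z$ is skew, and $\mathcal S\doteq V_0+\frac12\sum_{i\ge1}V_i^2$ is symmetric, with form
\[
\cE(f,g)=\tfrac12\int B^T\nabla_{\bl}f\cdot B^T\nabla_{\bl}g\,du_\infty
\quad\text{on}\quad\mathcal V\doteq\{f:\ f,\nabla_{\bl}f\in L^2(u_\infty)\}.
\]
Let $\mathcal H_0=\{f\in L^2(u_\infty):Zf=0\}$.
Almost every torus is irrational, so $\mathcal H_0$ consists of the functions of $L$, $H$ and the label of the tumbling region.
Its smooth compactly supported elements are dense in it.
The restriction of $\cE$ to $\mathcal V_0\doteq\mathcal V\cap\mathcal H_0$ is thus closed and densely defined.
It generates a contraction semigroup $\bar P_s$ on $\mathcal H_0$, and $\bar f_s=\bar P_sf_0$ is the unique solution in $L^2_{\rm loc}([0,\infty);\mathcal V_0)$ of
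\begin{equation}\label{eq:avg}
\langle\bar f_s-f_0,g\rangle=-\int_0^s\cE(\bar f_r,g)\,dr\qquad\text{for all }g\in\mathcal V_0.
\end{equation}
This is a diffusion equation in four variables that does not contain $\eps$.
Its conditions at the separatrix are encoded in $\mathcal V_0$.
We take this way of defining the averaged motion from Barret and von Renesse \cite{barret2014}.
Distributions are identified below with their densities relative to $u_\infty$.

\begin{theorem}\label{thm:all}
Consider \eqref{eq:sde} under \eqref{eq:thermal}, started at $h_0\in U$ satisfying \eqref{eq:nonres}.
Then $\bar P_s$ extends to all probability densities that are constant on tori.
There are such densities $\bar u_s$, $s>0$, independent of $\eps$ and with $\bar u_{s+r}=\bar P_r\bar u_s$, for which
\[
\boxed{\ \lim_{\eps\to0}\ \sup_{t\ge t_\eps}\tv(u_t,\bar u_{\eps^2t})=0\quad\text{whenever }t_\eps\gg\eps^{-2/3}.\ }
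\]
Hence using the wrapped Gaussian for $t\le1/\eps$ and $\bar u_{\eps^2t}$ afterwards gives an error that tends to zero uniformly on $1\le t<\infty$.
For $t\gg\eps^{-2}$, the error of the wrapped Gaussian is at least $\frac12-o(1)$.
\end{theorem}
\begin{proof}
\emph{Step 1: initial densities in $\mathcal H_0$.}
Let $f_s^\eps$ be the solution of the Fokker--Planck equation at time $s/\eps^2$ with initial value $f_0\in\mathcal H_0$.
We claim that
\begin{equation}\label{eq:strong}
\sup_{s\ge0}\|f_s^\eps-\bar P_sf_0\|_{L^2(u_\infty)}\to0.
\end{equation}
Both evolutions are contractions, so we may take $f_0$ smooth with compact support.
Then $f^\eps$ is bounded, is smooth for $s>0$ by H\"ormander's theorem, and solves $\partial_sf^\eps=(\mathcal S-\eps^{-2}Z)f^\eps$.
Let $\chi_n=\chi(H/n)$, where $\chi$ is a smooth cutoff equal to one near zero.
We have $Z\chi_n=0$ and $|\nabla_{\bl}\chi_n|\le Kn^{-1/2}$.
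Testing with $\chi_n^2f^\eps$ and letting $n\to\infty$ gives
\begin{equation}\label{eq:energy}
\|f_s^\eps\|^2+2\int_0^s\cE(f_r^\eps,f_r^\eps)\,dr\le\|f_0\|^2.
\end{equation}
The function $\bar f$ satisfies the same relation with equality.

Moreover, $f^\eps$ satisfies the identity \eqref{eq:avg}.
For compactly supported $g\in\mathcal V_0\cap H^1$ this follows by integration by parts, since $Zg=0$.
Such $g$ are dense in $\mathcal V_0$: multiply by $\chi_n$, and average over the rotations $R\mapsto R'R$ with a smooth weight.
Both operations preserve $\mathcal H_0$.

By \eqref{eq:energy}, $f^\eps$ has weak limit points in $L^2_{\rm loc}([0,\infty);\mathcal V)$.
Multiplying the equation by $\eps^2$ shows that they are annihilated by $Z$.
They satisfy \eqref{eq:avg}, so they all equal $\bar f$.
Let $s_\eps\to s<\infty$.
The identity \eqref{eq:avg} for $f^\eps$ with $g=\bar f_s$ gives $\langle f^\eps_{s_\eps},\bar f_s\rangle\to\|\bar f_s\|^2$.
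Weak lower semicontinuity in \eqref{eq:energy} gives $\limsup\|f^\eps_{s_\eps}\|\le\|\bar f_s\|$.
Hence $f^\eps_{s_\eps}\to\bar f_s$, which proves uniform convergence on bounded intervals.

If $f\in\mathcal V_0$ and $\cE(f,f)=0$, then $f$ depends only on $R$, and $Zf=0$ forces it to be constant.
By the spectral theorem, $\bar f_s$ tends to the constant $\int f_0\,du_\infty$ as $s\to\infty$.
The distance of $f_s^\eps$ from this constant does not increase with $s$, and \eqref{eq:strong} follows.
In particular, $\bar P_s$ preserves positivity and mass, so it extends to a contraction in $L^1$.

\emph{Step 2: the Gaussian spreads over the torus.}
Let $w_s$ be the distribution of $\Phi(a,\theta)$, where $a\sim\cN(a_0,s\bar D_{aa}(a_0))$ is conditioned to lie in $\mathcal B$, and $\theta$ is independent and uniform on $[0,2\pi)^2$.
Since $u_\infty$ is invariant under the free flow, its smooth density in the coordinates $z$ does not depend on $\theta$.
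So $w_s$ has a bounded density belonging to $\mathcal H_0$.

Under $\cN(m(t),\Sigma(t))$, the covariance of $a$ is $\eps^2(t\bar D_{aa}+O(1))$ by \eqref{eq:split}.
The conditional covariance of $\theta$ given $a$ is at least $c\eps^2t^3\Id$.
Adding to $\theta$ an independent vector uniform on $[0,2\pi)^2$ makes it uniform modulo $2\pi$, and by \eqref{eq:cov} this changes the distribution by at most $K/(\eps t^{3/2})$.
Theorem~\ref{thm:gauss} therefore gives
\begin{equation}\label{eq:match}
\tv(u_t,w_{\eps^2t})\le K\big(\eps\sqrt t+t^{-1}+\eps^{-1}t^{-3/2}\big).
\end{equation}

\emph{Step 3: matching.}
Fix $\delta>0$ and restart the process at time $\delta/\eps^2$.
Markov evolution does not increase total variation distance, so \eqref{eq:strong} and \eqref{eq:match} give
\begin{equation}\label{eq:restart}
\limsup_{\eps\to0}\ \sup_{s\ge\delta}\tv(u_{s/\eps^2},\bar P_{s-\delta}w_\delta)\le K\sqrt\delta.
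\end{equation}
Comparing two values of $\delta$ shows that $\bar P_{s-\delta}w_\delta$ is Cauchy as $\delta\to0$.
Its limit $\bar u_s$ has the stated semigroup property and satisfies $\tv(\bar u_s,\bar P_{s-\delta}w_\delta)\le K\sqrt\delta$ for $s\ge\delta$.
In particular, $\tv(\bar u_s,w_s)\le K\sqrt s$.
Use \eqref{eq:match} for $t_\eps\le t\le\delta/\eps^2$ and \eqref{eq:restart} for later times.
In both ranges $\tv(u_t,\bar u_{\eps^2t})\le K\sqrt\delta+o(1)$, and $\delta$ is arbitrary.

Finally, $\bar P_{s-\delta}w_\delta\to u_\infty$ as $s\to\infty$ for each $\delta$, so $\bar u_s\to u_\infty$.
Thus $u_t\to u_\infty$ when $t\gg\eps^{-2}$.
We have $u_\infty(U)\le\frac12$ because $\ell_3>0$ on $U$, whereas the wrapped Gaussian gives $U$ probability one.
\end{proof}

\section{Comparison of the Methods}

The table collects the results for a known initial state with irrational frequency ratio.
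\begin{center}
\begin{tabular}{lll}
\hline
Approximation & Propagated data & Accurate for\\
\hline
Concentrated Gaussian, any group law on $M$ & mean and covariance & $1\le t\ll\eps^{-2/5}$\\
Wrapped Gaussian on $SO(3)\times SO(2)\times\R^2$ & mean and covariance & $1\le t\ll\eps^{-2}$\\
Averaged solution, under \eqref{eq:thermal} & density in four variables & $t\gg\eps^{-2/3}$\\
\hline
\end{tabular}
\end{center}
The first two rows use the same 27 numbers.
For $\eps=10^{-5}$ their time scales are $10^2$ and $10^{10}$, up to constants that we have not evaluated.
At $t\sim\eps^{-2/5}$ the attitude error is only of order $\eps^{2/5}$, so concentrated Gaussians fail while their covariance is still small.

The proofs also show what the group of \cite{source} does well.
Each level set of $L$ is a coset of $SO(3)$ in $SO(3)^T\ltimes\R^3$, and is therefore a linear subspace in exponential coordinates centered on it.
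Three of the four conserved quantities are thus straightened exactly, and the torus bends only in the direction of the energy.
By Lemma~\ref{lem:top}, no group law on $M$ straightens all four.

Bounds in total variation also carry over to a measurement update.
If two priors are at distance $\delta$, then for any sensor model so are the two joint distributions of state and measurement, and the two distributions of the measurement are at distance at most $\delta$.
By the triangle inequality, the expected distance between the posteriors is at most $2\delta$.
Theorem~\ref{thm:gauss} therefore controls the posterior after a long gap between observations.

\section{Conclusions \& Future Work}

For a weakly forced non-spherical body and almost every initial state, the horizon of a concentrated Gaussian on phase space is of order $\eps^{-2/5}$, and no choice of group law changes this exponent.
A wrapped Gaussian on a group that contains the torus of the motion extends the horizon to $\eps^{-2}$ with the same number of parameters.
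In the thermal case, an averaged diffusion describes all later times.

The results do not cover torques of order one, such as those in the experiments of \cite{source}.
The constants are also not shown to be uniform near steady spins, the separatrix, or the resonances excluded by \eqref{eq:nonres}.
Removing these restrictions, and bounding the error of a filter over repeated measurement updates, are natural next steps.

\begin{thebibliography}{99}
\bibitem{wang2008} Y. Wang and G. S. Chirikjian, ``Nonparametric second-order theory of error propagation on motion groups,'' \emph{Int. J. Robot. Res.}, vol. 27, 2008.
\bibitem{barfoot2014} T. D. Barfoot and P. T. Furgale, ``Associating uncertainty with three-dimensional poses for use in estimation problems,'' \emph{IEEE Trans. Robot.}, vol. 30, 2014.
\bibitem{barrau2017} A. Barrau and S. Bonnabel, ``The invariant extended Kalman filter as a stable observer,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
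\bibitem{source} A. S. Jayaraman, J. Ye, and G. S. Chirikjian, ``A Lie-theoretic approach to propagating uncertainty jointly in attitude and angular momentum,'' arXiv:2309.03112, 2023.
\bibitem{ye2023} J. Ye, A. S. Jayaraman, and G. S. Chirikjian, ``Uncertainty propagation on unimodular matrix Lie groups,'' arXiv:2312.03348, 2023.
\bibitem{lee2008} T. Lee, M. Leok, and N. H. McClamroch, ``Global symplectic uncertainty propagation on SO(3),'' in \emph{Proc. IEEE Conf. Decision and Control}, 2008.
\bibitem{iwasaki2026} K. Iwasaki, A. Bloch, T. Lee, and M. Ghaffari, ``The score Kalman filter,'' arXiv:2605.16644, 2026.
\bibitem{seo2026} J. Seo, H. Lee, and J. Sim, ``Distributional stability of tangent-linearized Gaussian inference on smooth manifolds,'' arXiv:2602.19179, 2026.
\bibitem{junkins1996} J. L. Junkins, M. R. Akella, and K. T. Alfriend, ``Non-Gaussian error propagation in orbital mechanics,'' \emph{J. Astronaut. Sci.}, vol. 44, 1996.
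\bibitem{horwood2014} J. T. Horwood and A. B. Poore, ``Gauss von Mises distribution for improved uncertainty realism in space situational awareness,'' \emph{SIAM/ASA J. Uncertain. Quantif.}, vol. 2, 2014.
\bibitem{sadov1970} Yu. A. Sadov, ``The action-angle variables in the Euler--Poinsot problem,'' \emph{J. Appl. Math. Mech.}, vol. 34, 1970.
\bibitem{fasso1996} F. Fass\`o, ``The Euler--Poinsot top: a non-commutatively integrable system without global action-angle coordinates,'' \emph{Z. Angew. Math. Phys.}, vol. 47, 1996.
\bibitem{cavallari2023} I. Cavallari, J. Feng, S. Bi, and M. Vasile, ``Semi-analytical long-term attitude propagation,'' AAS/AIAA conference paper, 2023.
\bibitem{fw2012} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.
\bibitem{li2008} X.-M. Li, ``An averaging principle for a completely integrable stochastic Hamiltonian system,'' \emph{Nonlinearity}, vol. 21, 2008.
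\bibitem{barret2014} F. Barret and M. von Renesse, ``Averaging principle for diffusion processes via Dirichlet forms,'' arXiv:1307.4248, 2013.
\bibitem{baxendale2002} P. H. Baxendale and L. Goukasian, ``Lyapunov exponents for small random perturbations of Hamiltonian systems,'' \emph{Ann. Probab.}, vol. 30, 2002.
\bibitem{lam2014} K.-D. Nguyen Thu Lam and J. Kurchan, ``Stochastic perturbation of integrable systems: a window to weakly chaotic systems,'' arXiv:1305.4503, 2013.
\bibitem{triad2026} ``Exact small-noise asymptotics of the top Lyapunov exponent for a stochastic Euler triad,'' arXiv:2612.22883, 2026.
\bibitem{kn1969} S. Kobayashi and K. Nomizu, \emph{Foundations of Differential Geometry}, vol. II. Interscience, 1969.
\bibitem{hochschild1965} G. Hochschild, \emph{The Structure of Lie Groups}. Holden-Day, 1965.
\bibitem{landau} L. D. Landau and E. M. Lifshitz, \emph{Mechanics}, 3rd ed. Pergamon, 1976.
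\bibitem{montgomery1991} R. Montgomery, ``How much does the rigid body rotate? A Berry's phase from the 18th century,'' \emph{Amer. J. Phys.}, vol. 59, 1991.
\bibitem{delarue2010} F. Delarue and S. Menozzi, ``Density estimates for a random noise propagating through a chain of differential equations,'' \emph{J. Funct. Anal.}, vol. 259, 2010.
\end{thebibliography}

\end{document}
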